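# Can Unlabeled Data Give Optimal Out-of-Distribution Detection in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data collected during deployment contain out-of-distribution (OOD) inputs, hidden among in-distribution (ID) ones. Existing theory shows that such wild data help when the outliers create a large discrepancy, or when an empirical risk minimizer can be computed. It does not say how well an efficient algorithm can do when the outliers come from many rare sources. We settle this question in the class-conditional Gaussian model, where an outlier is an *arbitrary* signal observed under the same noise as the ID classes. Our algorithm, FAS (**F**ilter **A**nd **S**quare), alternates a spectral filter with tensor squaring of the features. In time polynomial in the dimension and in $1/\eta$, it retains almost all ID data and removes all but $\eta$ of the wild mass lying $O(\sqrt{\log(1/\eta)})$ standard deviations out in any direction. This radius is optimal, and earlier filters need quasi-polynomial time to reach it. We then obtain a polynomial-time detector that approximates the entire Bayes-optimal ROC curve. It applies to any number of novel classes, with no condition on their separation, norms or weights, and also to outlier distributions whose density cannot be estimated.

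## 1 Introduction

A deployed classifier receives inputs from classes it was never trained on. These inputs are rarely labeled, but they are present in the stream that the model sees. Katz-Samuels et al. (2022) proposed to train OOD detectors on this stream, modeled as $\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out}$. Du et al. (2024) gave the approach a theoretical basis with their framework SAL. It separates candidate outliers along the top singular vector of a gradient matrix, and then learns a detector from them.

The guarantees for SAL require a large discrepancy between the wild and ID distributions, and they assume exact empirical risk minimization. They do not address an important feature of wild data: the outliers come from many sources, each rare and each pointing in its own direction. Suppose there are $J$ novel Gaussian classes at distance $\Delta$ from the ID data. An unrestricted algorithm can detect them once $\Delta$ is of order $\sqrt{\log J}$. A quadratic score can be useless until $\Delta$ is of order $J^{1/4}$. Filtering with polynomials of degree $\log J$ closes this gap, but takes time $d^{O(\log J)}$ in dimension $d$. At smaller distances the classes overlap, and one needs the likelihood ratio itself. This leads to our question:

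> *Can a polynomial-time algorithm turn heterogeneous wild data into an optimal OOD detector?*

**Algorithmic contribution.** FAS builds features of high degree by repeated squaring. Each squaring also squares the number of features, so the features must be compressed after every step. Earlier methods of this kind rely on a mixture having few components. Wild data have no such bound. We show that *filtering makes compression possible*. After a spectral filter is applied to a noisier copy of the data, the signal covariance of the surviving points has small Frobenius norm, whatever the outliers are. Few directions then carry signal, and the rest can be discarded.

**Theoretical significance.** Theorem 1 concerns *separability*. It removes outliers in all directions at the optimal radius, with no assumption on the distribution of their signals. Theorem 2 concerns *learnability*. It competes with every measurable detector, including in the near-OOD regime. Theorem 3 gives lower bounds. The table shows the distance at which $J$ novel classes can be reliably detected, for a fixed number of ID classes and fixed $\pi$.

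| Method | Distance | Time |
|---|---|---|
| Any detector, with full knowledge | needs $\Omega(\sqrt{\log J})$ | unlimited |
| Any detector, without wild data | needs $\Omega(d^{1/4})$ | unlimited |
| Spectral filter on polynomials of degree $\ell$ | $O(\sqrt\ell\,J^{1/(2\ell)})$ | $\mathrm{poly}(d^\ell,J)$ |
| **FAS** | $O(\sqrt{\log J})$ | $\mathrm{poly}(d,J)$ |

**Scope.** Unlike Du et al. (2024), we assume Gaussian noise with a shared covariance. Our polynomials have large degree, and we make no empirical claims.

## 2 Problem Setup

**Labeled ID data.** Inputs are feature vectors in $\mathbb R^d$. Class $i\in\{1,\dots,K\}$ has prior $q_i\ge q_0$ and distribution $\mathcal N(\mu_i,\Sigma)$, and $\mathbb P_{\rm in}$ is their mixture. The priors, the means and $\Sigma\succ0$ are unknown. This is the model behind Mahalanobis detection (Lee et al., 2018; Morteza & Li, 2022). On $\mathbb R^d$ we use the inner product $\langle v,w\rangle=v^\top\Sigma^{-1}w$, so distances are measured in standard deviations.

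**Unlabeled wild data.** An outlier is drawn from $\mathcal N(\theta,\Sigma)$, where its *signal* $\theta$ follows an arbitrary unknown distribution $G_{\rm out}$. This defines $\mathbb P_{\rm out}$. The signal of an ID point is its class mean. A point of $\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out}$ is therefore a signal plus noise, and we write $G$ for the distribution of that signal. The learner receives $n$ labeled ID points and $m$ wild points. It never observes a signal.

**Learning goal.** A detector is a measurable function $h:\mathbb R^d\to[0,1]$, giving the probability of declaring an input ID. Put
$$\mathrm{TPR}(h)=\mathbb E_{\mathbb P_{\rm in}}h,\qquad \mathrm{FPR}(h)=\mathbb E_{\mathbb P_{\rm out}}h .$$
For a randomized score $g$, the quantities $\mathrm{TPR}(g;\lambda)$ and $\mathrm{FPR}(g;\lambda)$ refer to the detector that declares ID when $g(x)>\lambda$. A *filter* is a randomized accept-or-reject procedure, which we identify with its acceptance probability $a(x)$.

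Running time counts real operations, random draws and eigendecompositions of matrices of polynomial size. All filters and scores that we output can be evaluated in polynomial time.

## 3 Proposed Methodology

The labels are used to estimate the ID parameters. We then whiten the data and treat each ID class separately, moving its mean to the origin. In this section the reference distribution is thus $\mathcal N(0,I)$. Appendix A gives the exact algorithm.

### 3.1 Separating Outliers by Filtering and Squaring

**Splitting a point into views.** An *$s$-view* of $\theta$ is a vector with distribution $\mathcal N(\sqrt s\,\theta,I)$. We call $s$ its strength. A data point is a $1$-view.

Without knowing $\theta$, one can split an $s$-view into views of strengths $s_1,s_2,\dots$ that are independent given $\theta$, provided that $\sum_i s_i\le s$. To do so, add a dummy strength so that the sum equals $s$. Stack the view with fresh standard Gaussian vectors, and mix them by an orthogonal matrix with first column $(\sqrt{s_i/s})_i$.

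**Squaring a feature map.** A *feature map of strength $s$* is a bounded randomized map $\phi$ from $s$-views to $\mathbb R^D$ such that
$$\mathbb E_0[\phi\phi^\top]\preceq I .$$
Here $\mathbb E_\theta$ denotes expectation when the signal is $\theta$. The *mean* of $\phi$ is $u(\theta)=\mathbb E_\theta\phi$.

The square $\phi^{\otimes2}$ splits a $2s$-view into two $s$-views $z,z'$ and returns $\phi(z)\otimes\phi(z')$. It is a feature map of strength $2s$, with mean $u(\theta)\otimes u(\theta)$. Higher powers are defined in the same way. A feature with mean $t$ thus becomes one with mean $t^2$, while its ID second moment stays at most $1$.

**Filtering a noisier copy.** Given an $8s$-view $y$, draw a standard Gaussian $\omega$ and set
$$\Psi(y)=\phi^{\otimes2}\big(\tfrac12y+\tfrac{\sqrt3}2\omega\big).\tag{1}$$
We repeatedly find a direction in which $\Psi$ has a much larger second moment on wild data than on ID data. Each time, we reject points with probability proportional to their squared projection. This is the score used by SAL, applied iteratively. Write $a$ for the resulting filter and $p(\theta)=\mathbb E_\theta\,a(y)$.

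**Compressing.** Split a wild point into views $y,z,z'$ of strengths $8s,s,s$, and estimate
$$\mathbf C=\mathbb E\big[a(y)\,\phi(z)\phi(z')^\top\big]=\int p(\theta)\,u(\theta)u(\theta)^\top\,dG(\theta).\tag{2}$$
The filter never sees $z$ or $z'$. However, the noise added in (1) lets reverse hypercontractivity transfer its guarantee from the view to the signal. If the filter is run with ID rejection budget $\alpha$, then
$$\|\mathbf C\|_F^2\le 2/\alpha\qquad\text{for every }G\text{ and every }D .$$
So $\mathbf C$ has few large eigenvalues. We project onto their eigenvectors, truncate, and square again. The recursion starts from the features $(1,x)$.

### 3.2 Training the OOD Classifier on the Remaining Data

Outliers near an ID class survive filtering. The features learned above turn out to span their likelihood ratio, up to small error. We filter once more and fit this ratio by ridge regression. The final score is $-\infty$ on rejected points, and minus the fitted ratio on accepted points.

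## 4 Theoretical Analysis

Proofs of the theorems are in Appendix C, and the supporting lemmas are in Appendix D.

### 4.1 Analysis on Separability

For a finite set $V$ of unit vectors, define
$$\mathrm{Far}(V,R)=\big\{\theta:\ \text{for every class }i\text{ there is }v\in V\text{ with }\langle v,\theta-\mu_i\rangle\ge R\big\}.$$

> **Theorem 1.** There is an absolute constant $C$ with the following property. Let $\alpha,\eta\in(0,\frac12)$ and $R=C\sqrt{\log(K/(\alpha\eta))}$. For every $G_{\rm out}$ and $\pi$, using $\mathrm{poly}(d,1/q_0,1/\alpha,1/\eta)$ samples and time, FAS outputs a filter such that, with probability at least $0.9$:
>
> 1. A point from $\mathbb P_{\rm in}$ is rejected with probability at most $\alpha$.
> 2. Simultaneously for all finite sets $V$ of unit vectors, a wild point with signal $\theta$ satisfies
> $$\Pr\big[\theta\in\mathrm{Far}(V,R)\text{ and the point is accepted}\big]\le|V|\,\eta .$$

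**Implications of Theorem 1.** The radius does not depend on the dimension, and $G_{\rm out}$ need not have any moments.

A closed convex set at distance at least $R$ from every class mean lies in $\mathrm{Far}(V,R)$ for some $V$ of size $K$. Suppose the outlier signals lie in $J$ such sets, of any size and shape. Taking $\eta=\pi\varepsilon/(KJ)$ gives filtering errors $\mathrm{ERR}_{\rm in}\le\alpha$ and $\mathrm{ERR}_{\rm out}\le\varepsilon$, in the population version of the notation of Du et al. (2024). The required distance is only $O(\sqrt{\log(KJ/(\alpha\pi\varepsilon))})$. The guarantee for one group of outliers holds whatever other signals are present.

### 4.2 Analysis on Learnability

> **Theorem 2.** There is an absolute constant $C'$ with the following property. Let $J\ge1$, $\rho\ge1$, $\varepsilon\in(0,\frac12)$ and $R'=C'\sqrt{\log(KJ/(\pi\varepsilon))}$. Suppose there is an unknown set $V$ of at most $J$ unit vectors such that almost every outlier signal is within distance $\rho$ of a class mean or lies in $\mathrm{Far}(V,R')$.
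>
> Using $\mathrm{poly}(d,1/q_0,J,e^{\rho^2},1/\pi,1/\varepsilon)$ samples and time, FAS outputs a score $g$ such that, with probability at least $0.9$, for **every** detector $h$ there is a threshold $\lambda$ with
> $$\mathrm{TPR}(g;\lambda)\ge\mathrm{TPR}(h)-\varepsilon,\qquad\mathrm{FPR}(g;\lambda)\le\mathrm{FPR}(h)+\varepsilon .$$

The algorithm needs only a lower bound on $\pi$. Theorem 1 removes outliers down to distance $O(\sqrt{\log(KJ/(\pi\varepsilon))})$, which is the scale at which $e^{\rho^2}$ is still polynomial. The far and near regimes therefore meet, and all conditions on distances can be dropped.

> **Corollary 1.** Suppose $G_{\rm out}$ is supported on $J$ affine subspaces of dimension at most $\ell$. Then the conclusion of Theorem 2 holds with $\mathrm{poly}(d,1/q_0,J,2^\ell,1/\pi,1/\varepsilon)$ samples and time. In particular, it holds in polynomial time when $\mathbb P_{\rm out}$ is any mixture of $J$ Gaussians with covariance $\Sigma$.

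**Insights.** The comparison includes the Neyman–Pearson detector built from the true densities. A single score is thus nearly optimal at 95% TPR and at every other operating point. Its threshold can be set on ID data, as usual. The novel classes may overlap each other and the ID classes, and their weights and distances may be of very different sizes.

### 4.3 Analysis on Optimality

Call $\mathrm{TPR}-\mathrm{FPR}$ the *advantage* of a detector.

> **Theorem 3.** Let $\mathbb P_{\rm in}=\mathcal N(0,I)$ be known.
>
> 1. For every learner using $m$ wild points, and all $J$ and $\Delta$, there are $J$ equally likely novel classes at distance $\Delta$ on which its expected advantage is at most $\pi m/J+\frac12\big(e^{\Delta^4/(2d)}-1\big)^{1/2}$.
> 2. Let $d\ge J$ and let $G_{\rm out}$ be uniform on $\Delta e_1,\dots,\Delta e_J$. Every detector has advantage at most $\frac12\big((e^{\Delta^2}-1)/J\big)^{1/2}$.
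> 3. On the same instance, fix $\ell$ and let $J\to\infty$ with $1\le\Delta=o(J^{1/(2\ell)})$. Every threshold of a polynomial of degree at most $\ell$ has advantage $o(1)$.

Part 1 shows that wild data are necessary below distance $d^{1/4}$, in an amount growing with $J/\pi$. Part 2, with $\Delta^2=\frac12\log J$, $\pi=1$, $\alpha=\frac14$ and $\eta=1/(4J)$, shows that the dependence of the radius on $\eta$ in Theorem 1 is optimal up to a constant. Part 3 shows that no polynomial score of fixed degree attains it.

## 5 Related Work

**OOD detection with unlabeled data.** Blanchard et al. (2010) reduced semi-supervised novelty detection to Neyman–Pearson classification. Marandon et al. (2022) added false discovery control, and Mansouri & Ben-David (2025) gave sample bounds for positive-unlabeled learning. These guarantees are statistical and do not supply an efficient optimizer. We keep the two stages of Du et al. (2024) and their use of a top singular vector, and we give a computational guarantee for the whole procedure.

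**Robust statistics.** Our filtering subroutine is a form of the spectral filter of Diakonikolas et al. (2019). Versions that compare low-degree polynomials against a reference distribution appear in Goel et al. (2024) and Klivans et al. (2025; 2026). They tolerate arbitrary contamination, at a cost of $d^{O(\ell)}$ for degree $\ell$. For the related problem of list-decodable mean estimation, a tradeoff of this kind is necessary for statistical query algorithms (Diakonikolas et al., 2018). Theorem 1 avoids it because the outliers carry noise. This is the mean-shift contamination model, previously studied for mean estimation (Diakonikolas et al., 2025; 2026).

**Implicit moment methods.** The closest techniques are those of Liu & Li (2022) and Diakonikolas & Kane (2024). From them we take the idea of building high-order tensors from independent copies and projecting after each step. Liu and Li cluster finite mixtures whose components are pairwise separated. Diakonikolas and Kane estimate the density of a finite spherical mixture whose means lie in a ball of radius $O(\sqrt{\log J})$. Both bound the dimension of the projection by the number of components. Projection by an eigenvalue threshold appears in agnostic quantum tomography (Bakshi et al., 2025), where unit trace bounds the dimension.

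For unrestricted spherical mixtures, the density estimators known to us take quasi-polynomial time (Diakonikolas & Kane, 2020; Gatmiry et al., 2024). A faster one would not give Theorems 1 and 2, since they allow an arbitrary signal distribution on a halfspace. Our new step is to obtain the dimension bound from the filter, through Borell's inequality.

We also use Gaussian data splitting (see Leiner et al., 2023) and least-squares density-ratio fitting (Kanamori et al., 2009). The $\chi^2$ calculations in Theorem 3 are standard (Ingster & Suslina, 2003).

## 6 Conclusion

In the class-conditional Gaussian model, heterogeneous wild data can be used optimally in polynomial time. Filtering removes distant outliers, and it also keeps the feature space small enough to learn the nearby ones. Two questions remain open: whether the exponents can be made practical, and whether the method extends to ID classes with different covariances.

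---

# Appendix

## A Algorithm of FAS

**Filter**$(P,W,\Psi,a^{\rm init},\alpha,\kappa)$. The distributions $P,W$ can be sampled, and $\Psi$ is a randomized vector-valued map with $\|\Psi\|\le B$. Start with $a=a^{\rm init}$ and repeat:

1. Estimate $\mathbf M=\alpha\,\mathbb E_W[a\Psi\Psi^\top]-\mathbb E_P[a\Psi\Psi^\top]$ by a symmetric matrix, within $\kappa/4$ in operator norm.
2. If the top eigenvalue of the estimate is at most $3\kappa/4$, return $a$.
3. Otherwise, let $v$ be a top unit eigenvector. Append to $a$ a test that rejects $x$ with probability $\langle v,\Psi(x)\rangle^2/B^2$.

**Compress**$(\phi,\alpha,\zeta)$. The feature map $\phi$ has dimension $D$ and strength $s\le1/10$.

1. Let $W$ be the distribution of an $8s$-view of $\theta\sim G$. With $\Psi$ from (1), set $a=\mathbf{Filter}(\mathcal N(0,I),W,\Psi,1,\alpha,1)$.
2. Estimate the matrix $\mathbf C$ of (2) by a symmetric matrix, within $\tau=\zeta^4/6$ in operator norm. Let the rows of $A$ be its orthonormal eigenvectors with eigenvalue at least $2\tau$.
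3. Return $a$, $A$ and $\chi=A\phi\cdot\mathbf 1\{\|A\phi\|\le B'\}$, where $B'=4D^2/(\alpha\zeta^8)$.

**Square**$(k,\alpha_0,\zeta)$, where $k=2^L$.

1. Put $T=\sqrt{d/\alpha_0}+\sqrt{d/\zeta}$. Define, with strength $1/(16k)$,
$$\phi_0(x)=(1,x)\cdot\mathbf 1\big\{\|(1,x)\|\le(1+d+T^2)/\zeta\big\}.$$
2. For $j=0,\dots,L$, compute $(a_j,A_j,\chi_j)=\mathbf{Compress}(\phi_j,\alpha_0,\zeta)$. If $j<L$, set $\phi_{j+1}=\chi_j^{\otimes2}$.
3. Return the feature map $\Phi=\chi_L^{\otimes16}$ and the following filter. It accepts $x$ if $\|x\|^2\le d/\alpha_0$ and every $a_j$ accepts a view of the appropriate strength drawn from $x$.

The map $\phi_j$ has strength $2^j/(16k)\le1/16$, and $\Phi$ has strength $1$. FAS runs **Square** around each class mean. Its parameters and the final regression are specified in Appendices C.1 and C.2.

## B Notations and Known Inequalities

Every evaluation of a randomized map or test uses fresh randomness, and expectations include this randomness. In **Square**, $u_j$ and $\bar u_j$ are the means of $\phi_j$ and $\chi_j$, and $p_j(\theta)=\mathbb E_\theta\,a_j$. We write
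$$\nu(\theta)=\big(1,\theta/\sqrt{16k}\big).$$

Once the ID parameters are fixed, every quantity that the algorithm estimates is the mean of a bounded random matrix or vector. Its dimension, its bound and the inverse accuracy are all polynomial, and each estimate uses fresh samples. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $0.99$. We work on this event.

**Fact 1** (reverse hypercontractivity; Borell, 1982; see Mossel et al., 2006, for the two-function form). Let $U,\omega$ be independent standard Gaussian vectors, $\sigma\in[0,1)$, and $U'=\sigma U+\sqrt{1-\sigma^2}\,\omega$. If $F,H\ge0$ and $r,r'\in(0,1)$ satisfy $\sigma^2\le(1-r)(1-r')$, then
$$\mathbb E[F(U)H(U')]\ge(\mathbb EF(U)^r)^{1/r}\,(\mathbb EH(U')^{r'})^{1/r'} .$$

**Fact 2** (Carbery & Wright, 2001). If $Q$ is a polynomial of degree at most $\ell$ with $\mathbb EQ^2=1$ under $\mathcal N(0,I)$, then $\Pr[|Q|\le t]=O(\ell\,t^{1/\ell})$.

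Finally, the likelihood ratio of $\mathcal N(\theta,I)$ to $\mathcal N(0,I)$ is $\Lambda_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$. It satisfies
$$\mathbb E_0[\Lambda_w\Lambda_\theta]=e^{\langle w,\theta\rangle}.\tag{3}$$

## C Proofs of Main Theorems

By Lemma 5, we may assume in C.1 and C.2 that the ID parameters are known and that $\Sigma=I$.

### C.1 Proof of Theorem 1

**Step 1: parameters.** Fix a class and move its mean to the origin. Put $\eta'=\eta/K$. Let $k=2^L$ lie in $[R^2,2R^2)$, and run **Square** with
$$\alpha_0=\frac{\alpha}{L+2},\qquad\zeta=\frac{\eta'}{10k}.$$
By Lemma 3 this takes polynomial time, and the filter rejects a point of the class with probability at most $\alpha$.

**Step 2: a far signal has a large feature.** Fix a unit vector $v$. Put $c=\nu(Rv)/\|\nu(Rv)\|$ and $t=(1+R^2/(16k))^{1/2}$. If $\langle v,\theta\rangle\ge R$, then $\langle c,\nu(\theta)\rangle\ge t$. Also $t^{2k}\ge e^{R^2/32}$, because $\log(1+x)\ge x/2$ on $[0,1]$.

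Apply Lemma 3 with $\beta=1$, so that $\delta=5k\zeta\le\frac12$. Every alive $\theta\notin E_c$ with $\langle v,\theta\rangle\ge R$ satisfies
$$\langle c_L,u_L(\theta)\rangle^2\ge\tfrac14e^{R^2/32}.$$

**Step 3: such signals are rarely accepted.** Signals that are not alive contribute accepted mass at most $\zeta$. The set $E_c$ contributes at most $(L+1)\zeta$. Any other signal is accepted with probability at most $p_L(\theta)$. Step 2 and Lemma 2(a) therefore give
$$\Pr[\langle v,\theta\rangle\ge R\text{ and accepted}]\le(L+2)\zeta+4e^{-R^2/32}\sqrt{2(L+2)/\alpha}.$$
The first term is at most $\eta'/5$. Since $L\le\log_2(2R^2)$, the second is at most $\eta'/2$ when $C$ is a large enough absolute constant. The algorithm does not depend on $v$, so this bound holds for all $v$ at once.

**Step 4: all classes.** Accept a point if at least one of the $K$ class filters accepts it. Part 1 follows from Step 1. If $\theta\in\mathrm{Far}(V,R)$ and filter $i$ accepts, then $\langle v,\theta-\mu_i\rangle\ge R$ for some $v\in V$. A union bound over the pairs $(i,v)$ gives $K|V|\eta'=|V|\eta$. ∎

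### C.2 Proof of Theorem 2

Write $P=\mathbb P_{\rm in}$, $W=\mathbb P_{\rm wild}$ and $\varepsilon_0=\pi\varepsilon/10$. Decompose
$$G=G_1+\dots+G_K+G_{\rm far},$$
where $G_i$ is supported within distance $\rho$ of $\mu_i$ and $G_{\rm far}$ is supported on $\mathrm{Far}(V,R')$. Correspondingly, $dW=f\,dP+dW_{\rm far}$, where
$$f(x)=\sum_i\frac{N_i(x)}{P(x)}\int\Lambda_{\theta-\mu_i}(x-\mu_i)\,dG_i(\theta).$$
Here $N_i(x)$ and $P(x)$ are the densities of $\mathcal N(\mu_i,I)$ and $P$.

**Step 1: remove the far part.** Apply Theorem 1 with $\alpha=\varepsilon_0$ and $\eta=\varepsilon_0^3/J$. Its radius is at most $R'$ if $C'$ is large enough. We obtain a filter $a^{\rm init}$ with
$$\mathbb E_P[1-a^{\rm init}]\le\varepsilon_0,\qquad\int a^{\rm init}\,dW_{\rm far}\le\varepsilon_0^3 .$$

**Step 2: represent the near part.** Apply Lemma 4 around each $\mu_i$ with $\xi=\varepsilon_0\sqrt{q_0}/K$, obtaining maps $\Phi_i$. Let
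$$\Psi(x)=\Big(\frac{N_i(x)}{P(x)}\,\Phi_i(x-\mu_i)\Big)_{i\le K}.$$
Since $N_i/P\le1/q_0$, this map is polynomially bounded. For the same reason, every function $F$ satisfies $\mathbb E_P[(N_i/P)^2F^2]\le\mathbb E_{N_i}[F^2]/q_0$. Concatenating the vectors from Lemma 4 thus gives $b^*$ with
$$\|b^*\|^2\le Ke^{\rho^2},\qquad\mathbb E_P\big(\langle b^*,\Psi\rangle-f\big)^2\le\varepsilon_0^2.\tag{4}$$

**Step 3: regression.** Put $\kappa=\varepsilon_0^2/(Ke^{\rho^2})$ and $a=\mathbf{Filter}(P,W,\Psi,a^{\rm init},\varepsilon_0,\kappa)$. Let $\mathbf H=\mathbb E_P[a\Psi\Psi^\top]+\kappa I$ and $\|v\|_{\mathbf H}^2=v^\top\mathbf Hv$. By Lemma 1,
$$\mathbb E_P[1-a]\le2\varepsilon_0,\qquad\int a\,dW_{\rm far}\le\varepsilon_0^3,\qquad\varepsilon_0\,\mathbb E_W[a\Psi\Psi^\top]\preceq\mathbf H.\tag{5}$$
The ridge solution $b=\mathbf H^{-1}\mathbb E_W[a\Psi]$ satisfies
$$\mathbf H(b-b^*)=\mathbb E_P\big[a\Psi\,(f-\langle b^*,\Psi\rangle)\big]+\int a\Psi\,dW_{\rm far}-\kappa b^* .$$
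Take the inner product with any $v$ such that $\|v\|_{\mathbf H}=1$, and apply Cauchy–Schwarz to each term.

- The first term is at most $\varepsilon_0$, by (4).
- The second is at most $(\varepsilon_0^3/\varepsilon_0)^{1/2}=\varepsilon_0$, by (5).
- The third is at most $\sqrt\kappa\,\|b^*\|\le\varepsilon_0$.

Hence $\|b-b^*\|_{\mathbf H}\le3\varepsilon_0$.

Because $\mathbf H\succeq\kappa I$ and $\Psi$ is polynomially bounded, estimates of $\mathbf H$ and $\mathbb E_W[a\Psi]$ with inverse polynomial accuracy give $\hat b$ with $\|\hat b-b\|_{\mathbf H}\le\varepsilon_0$. Set $\hat f=\langle\hat b,\Psi\rangle+\varepsilon_0Z$, where $Z$ is uniform on $[0,1]$ and breaks ties. Together with (4), these bounds give
$$\mathbb E_P\big[a\,|\hat f-f|\big]\le6\varepsilon_0.\tag{6}$$
The score is $g=-\hat f$ if the filter accepts, and $g=-\infty$ otherwise.

**Step 4: comparison with any detector.** Given $h$, put $o=1-h$. The variable $\hat f$ is bounded and has no atoms, so there is a number $t$ for which
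$$Y=\mathbf 1\{\hat f\ge t\}-o\quad\text{satisfies}\quad\mathbb E_P[aY]=0 .$$
Let $\hat o(x)$ be the probability that $g(x)\le-t$. Then $\hat o-o=(1-a)(1-o)+a\,\mathbb E[Y\mid x]$. By (5),
$$0\le\mathbb E_P[\hat o-o]\le2\varepsilon_0 .$$
Next, $(\hat f-t)Y\ge0$ pointwise, so $\mathbb E_P[a\hat fY]\ge0$. Using $|Y|\le1$, (5) and (6),
$$\mathbb E_W[\hat o-o]\ge\mathbb E_W[aY]\ge\mathbb E_P[afY]-\varepsilon_0^3\ge-7\varepsilon_0 .$$
Since $\pi\mathbb P_{\rm out}=W-(1-\pi)P$, it follows that $\mathbb E_{\mathbb P_{\rm out}}[\hat o-o]\ge-9\varepsilon_0/\pi\ge-\varepsilon$. Both claims hold with $\lambda=-t$. ∎

### C.3 Proof of Corollary 1

For each affine subspace $S$ and class $i$, the span of $S-\mu_i$ has dimension at most $\ell+1$. Its unit sphere has a $\frac12$-net of size at most $5^{\ell+1}$. Let $V$ be the union of these nets, so that $|V|\le J':=KJ5^{\ell+1}$.

For each signal $\theta$ in the support and each class $i$, some $v\in V$ satisfies $\langle v,\theta-\mu_i\rangle\ge\|\theta-\mu_i\|/2$. Theorem 2 therefore applies with $J'$ in place of $J$ and with $\rho=2R'$. Finally, $e^{\rho^2}=(KJ'/(\pi\varepsilon))^{4C'^2}$ and $K\le1/q_0$. ∎

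### C.4 Proof of Theorem 3

The advantage is at most the total variation distance, which is at most $\frac12\sqrt{\chi^2}$.

**Part 1.** Draw the $J$ signals independently and uniformly from $\{\pm\Delta/\sqrt d\}^d$. A given class appears in the wild sample with probability at most $\pi m/J$. If it does not appear, the detector is independent of its signal. By (3), the mixture over that signal has
$$\chi^2=\cosh(\Delta^2/d)^d-1\le e^{\Delta^4/(2d)}-1 .$$
The bound thus holds on average over the signals, and hence for some choice of them.

**Part 2.** By (3), $\chi^2=(e^{\Delta^2}-1)/J$.

**Part 3.** Write the detector as $\mathbf 1\{Q>0\}$, with $\mathbb E_0Q^2=1$. The Hermite expansion gives $\sum_j\mathbb E_0(\partial_j^iQ)^2\le\ell^i$ for $i\ge1$. By Taylor's formula,
$$\frac1J\sum_{j\le J}\mathbb E_0\big(Q(x+\Delta e_j)-Q(x)\big)^2\le\frac1J\Big(\sum_{i=1}^\ell\frac{(\Delta\sqrt\ell)^i}{i!}\Big)^2=o(1).$$
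For any $t>0$, the shift changes the decision only if $|Q(x)|\le t$ or $Q$ changes by at least $t$. By Fact 2 and Markov's inequality, this has probability $O(\ell t^{1/\ell})+o(1)/t^2$. Let $J\to\infty$ and then $t\to0$. ∎

## D Necessary Lemmas

### D.1 Filtering

**Lemma 1.** For $\alpha\in(0,1)$, **Filter** appends at most $2B^2/\kappa$ tests. It returns $a\le a^{\rm init}$ with
$$\mathbb E_P[a^{\rm init}-a]\le\alpha,\qquad\alpha\,\mathbb E_W[a\Psi\Psi^\top]\preceq\mathbb E_P[a\Psi\Psi^\top]+\kappa I .$$

*Proof.* The matrix inequality follows from the stopping rule. Suppose an appended test lowers $\mathbb E_Pa$ by $\Delta_P$ and $\mathbb E_Wa$ by $\Delta_W$. Then
$$\alpha\Delta_W-\Delta_P=v^\top\mathbf Mv/B^2\ge\kappa/(2B^2).$$
So $\Delta_W\ge\kappa/(2B^2)$ and $\Delta_P\le\alpha\Delta_W$. The values $\Delta_W$ sum to at most $1$, which gives the remaining claims. ∎

### D.2 Compression

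The next lemma is the main step. The dimension of its output does not depend on the dimension of its input, and the bound on its output does not depend on the bound on its input.

**Lemma 2.** Let $G$ be arbitrary and $\alpha,\zeta\in(0,1)$. **Compress** returns a filter with $\mathbb E_0[1-a]\le\alpha$, and a feature map $\chi$ of strength $s$, dimension at most $72/(\alpha\zeta^8)$ and norm at most $B'$. Let $u$ and $\bar u$ be the means of $\phi$ and $\chi$. For every $c\in\mathbb R^D$ with $\|c\|\le1$:

**(a)** $\displaystyle\int p(\theta)\langle c,u(\theta)\rangle^2\,dG\le\sqrt{2/\alpha}$.

**(b)** $G\big\{\theta:\ p(\theta)\ge\zeta\ \text{ and }\ |\langle Ac,\bar u(\theta)\rangle-\langle c,u(\theta)\rangle|>2\zeta\big\}\le\zeta$.

*Proof.* **Step 1: from views to signals.** If $y$ is an $8s$-view, then $y'=\frac12y+\frac{\sqrt3}2\omega$ is a $2s$-view. Hence $\mathbb E_0[\Psi\Psi^\top]\preceq I$ and $\mathbb E_\theta\Psi=u(\theta)\otimes u(\theta)$. Lemma 1 gives $\mathbb E_0[1-a]\le\alpha$ and
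$$\int\mathbb E_\theta\big[a(y)\Psi\Psi^\top\big]\,dG\preceq\frac2\alpha I.\tag{7}$$

Fix $\theta$. After centering, $y$ and $y'$ are standard Gaussians with correlation $\frac12$. Let $X\ge0$ be a function of $\Psi$. Apply Fact 1 to $a(y)$ and $\mathbb E[X\mid y']$, first with $(r,r')=(\frac12,\frac12)$ and then with $(r,r')=(\frac14,\frac23)$. In both cases $(1-r)(1-r')=\frac14$. Using $a^r\ge a$ and Jensen's inequality, we get
$$\mathbb E_\theta[aX]\ge p(\theta)^2\big(\mathbb E_\theta X^{1/2}\big)^2,\qquad\mathbb E_\theta[aX]\ge p(\theta)^4\big(\mathbb E_\theta X^{2/3}\big)^{3/2}.\tag{8}$$

**Step 2: the Frobenius bound.** Let $S$ be a $D\times D$ matrix with $\|S\|_F=1$, and take $X=\langle S,\Psi\rangle^2$. Then $\mathbb E_\theta X^{1/2}\ge|u^\top Su|$. By (7) and the first inequality in (8),
$$\int p^2\,(u^\top Su)^2\,dG\le2/\alpha .$$
Cauchy–Schwarz gives $\langle\mathbf C,S\rangle=\int p\,u^\top Su\,dG\le\sqrt{2/\alpha}$. Thus $\|\mathbf C\|_F^2\le2/\alpha$, which implies (a).

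By Weyl's inequality, the number of rows of $A$ is at most the number of eigenvalues of $\mathbf C$ that are at least $\tau$. This is at most $2/(\alpha\tau^2)=72/(\alpha\zeta^8)$. Also $\mathbb E_0[\chi\chi^\top]\preceq AA^\top=I$, so $\chi$ is a feature map.

**Step 3: projection error.** Put $c'=c-A^\top Ac$. Then $\langle c,u\rangle-\langle Ac,Au\rangle=\langle c',u\rangle$. The vector $c'$ lies in the span of the discarded eigenvectors, so
$$\int p\,\langle c',u\rangle^2\,dG=c'^\top\mathbf Cc'\le3\tau .$$
By Markov's inequality,
$$G\{p\ge\zeta,\ |\langle c',u\rangle|>\zeta\}\le3\tau/\zeta^3=\zeta/2 .$$

**Step 4: truncation error.** Put $M(\theta)=\mathbb E_\theta\|\phi\|^{4/3}$. Then
$$\|Au-\bar u\|\le\mathbb E_\theta\big[\|\phi\|\,\mathbf 1\{\|\phi\|>B'\}\big]\le M/B'^{1/3}.$$
Take $X=\|\Psi\|^2$. The two factors of $\Psi$ are independent given $\theta$, so $\mathbb E_\theta X^{2/3}=M^2$. The trace of (7) and the second inequality in (8) give $\int p^4M^3\,dG\le2D^2/\alpha$. Hence
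$$G\{p\ge\zeta,\ \|Au-\bar u\|>\zeta\}\le\frac{2D^2}{\alpha\zeta^7B'}=\zeta/2 .$$
Steps 3 and 4 together prove (b). ∎

### D.3 Repeated Squaring

Call $\theta$ *alive* if $\|\theta\|\le T$ and $p_j(\theta)\ge\zeta$ for all $j\le L$. For a unit vector $c\in\mathbb R^{d+1}$, define
$$c_0=c,\qquad c_{j+1}=(A_jc_j)^{\otimes2}.$$
All these vectors have norm at most $1$. Moreover, $A_Lc_L=\mathcal A_L\,c^{\otimes k}$, where $\mathcal A_0=A_0$ and $\mathcal A_{j+1}=A_{j+1}(\mathcal A_j\otimes\mathcal A_j)$. The linear map $\mathcal A_L$ has norm at most $1$ and does not depend on $c$.

**Lemma 3.** **Square** uses $\mathrm{poly}(d,k,1/\alpha_0,1/\zeta)$ samples and time. Its filter rejects $\mathcal N(0,I)$ with probability at most $(L+2)\alpha_0$, and accepts a signal that is not alive with probability at most $\zeta$.

For every unit vector $c$ there is a set $E_c$ with $G(E_c)\le(L+1)\zeta$ and the following property. Let $\theta\notin E_c$ be alive, and let $t>0$ and $\beta\in(0,1]$ satisfy
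$$\langle c,\nu(\theta)\rangle\ge t,\qquad t^k\ge\beta,\qquad\delta:=5k\zeta/\beta\le1 .$$
Then both $\langle c_L,u_L(\theta)\rangle$ and $\langle A_Lc_L,\bar u_L(\theta)\rangle$ are at least $(1-\delta)t^k$.

*Proof.* By Lemma 2, every $\phi_j$ has dimension at most $D_*=\max\{d+1,(72/(\alpha_0\zeta^8))^2\}$. For $j\ge1$, its norm is at most $(4D_*^2/(\alpha_0\zeta^8))^2$. These bounds do not grow with $j$. Evaluating $\phi_{j+1}$ takes two evaluations of $\phi_j$ and does not call any filter, so the recursion has at most $k$ leaves. With Lemma 1, this proves the complexity bound. It also shows that $\Phi$ has polynomial dimension and norm.

The norm test and each of the $L+1$ filters reject $\mathcal N(0,I)$ with probability at most $\alpha_0$. If $\|\theta\|>T$, passing the norm test requires noise of norm more than $\sqrt{d/\zeta}$, which has probability at most $\zeta$. If some $p_j(\theta)<\zeta$, the acceptance probability is again at most $\zeta$.

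Let $E_c$ be the union, over $j\le L$, of the sets in Lemma 2(b) for the vectors $c_j$. Fix $\theta,t,\beta$ as in the statement, and put
$$m_j=\langle c_j,u_j(\theta)\rangle,\qquad\bar m_j=\langle A_jc_j,\bar u_j(\theta)\rangle .$$
Since $\mathbb E_\theta\|(1,x)\|^2\le1+d+T^2$, the truncation in $\phi_0$ gives $\|u_0(\theta)-\nu(\theta)\|\le\zeta$. Therefore
$$m_0\ge t-\zeta,\qquad\bar m_j\ge m_j-2\zeta,\qquad m_{j+1}=\bar m_j^2 .$$
We have $t^{2^j}\ge\beta$ for all $j\le L$. Induction on $j$, using $(1-x)^2\ge1-2x$, gives
$$m_j\ge t^{2^j}\Big(1-(5\cdot2^j-4)\frac\zeta\beta\Big),\qquad\bar m_j\ge t^{2^j}\Big(1-(5\cdot2^j-2)\frac\zeta\beta\Big).$$
The right sides are nonnegative because $\delta\le1$, which justifies squaring. Take $j=L$. ∎

### D.4 Approximation of Nearby Likelihood Ratios

**Lemma 4.** Let $G$ be arbitrary, $\rho\ge1$ and $\xi\in(0,1)$. With $\mathrm{poly}(d,e^{\rho^2},1/\xi)$ samples and time, **Square** returns a feature map $\Phi$ with the following property. For every measure $0\le G'\le G$ supported on $\{\|\theta\|\le\rho\}$, there is a vector $b$ with
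$$\|b\|^2\le e^{\rho^2},\qquad\mathbb E_0\Big(\langle b,\Phi\rangle-\int\Lambda_\theta\,dG'\Big)^2\le\xi^2 .$$

*Proof.* Let $k$ be the least power of two that is at least $\rho^4e^{\rho^2}/\xi^2$. Put
$$N=16k,\qquad\alpha_0=\tfrac14e^{-\rho^2},\qquad\zeta=\frac{\xi^2e^{-2\rho^2}}{400k}.$$
Every $\theta$ with $\|\theta\|\le\rho$ is alive. Indeed, $T\ge\rho$, and Cauchy–Schwarz with (3) gives $1-p_j(\theta)\le(\alpha_0e^{\rho^2})^{1/2}=\frac12$.

**Step 1: the coefficient vector.** Write $F=\int\Lambda_\theta\,dG'$ and $\Gamma(w,\theta)=(1+\langle w,\theta\rangle/N)^N$. Define
$$b=\mathcal A_L^{\otimes16}\int\nu(w)^{\otimes N}\,dG'(w),\qquad\mathcal I=\iint\Gamma\,dG'dG' .$$
The integral defining $b$ has squared norm $\mathcal I$. Since $\Phi$ is a feature map and $\|\mathcal A_L\|\le1$,
$$\mathbb E_0\langle b,\Phi\rangle^2\le\|b\|^2\le\mathcal I\le e^{\rho^2}.\tag{9}$$
For $|x|\le N$ we have $e^x(1-x^2/N)\le(1+x/N)^N\le e^x$. Together with (3), this gives
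$$\mathbb E_0F^2\le\mathcal I+e^{\rho^2}\rho^4/N.\tag{10}$$

**Step 2: the cross term.** Put $c(w)=\nu(w)/\|\nu(w)\|$. The mean of $\Phi$ is $\bar u_L^{\otimes16}$, so
$$\mathbb E_0[\langle b,\Phi\rangle F]=\iint\|\nu(w)\|^N\,\big\langle A_Lc(w)_L,\bar u_L(\theta)\big\rangle^{16}\,dG'(\theta)\,dG'(w).$$
The integrand is nonnegative.

For $w,\theta$ in the ball, let $t=\langle c(w),\nu(\theta)\rangle$. Since $\rho^2/N\le1/16$, we have $t>0$ and
$$t^k\ge e^{-\rho^2/8-\rho^2/32}\ge e^{-\rho^2}.$$
Apply Lemma 3 with $\beta=e^{-\rho^2}$, so that $\delta=\xi^2e^{-\rho^2}/80$. If $\theta\notin E_{c(w)}$, the integrand is at least $(1-16\delta)\Gamma(w,\theta)$. For each $w$, the excluded signals have mass at most $(L+1)\zeta$, and $0\le\Gamma\le e^{\rho^2}$. Hence
$$\mathbb E_0[\langle b,\Phi\rangle F]\ge\mathcal I-e^{\rho^2}\big(16\delta+(L+1)\zeta\big).\tag{11}$$

**Step 3: conclusion.** Expand the square and use (9)–(11), together with $L+1\le k$:
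$$\mathbb E_0(\langle b,\Phi\rangle-F)^2\le e^{\rho^2}\Big(\frac{\rho^4}N+32\delta+2k\zeta\Big)\le\xi^2\Big(\frac1{16}+\frac25+\frac1{200}\Big)\le\xi^2 .$$
∎

### D.5 Unknown ID Parameters

**Lemma 5.** It suffices to prove Theorems 1 and 2, with success probability $0.99$, when the ID parameters are known and $\Sigma=I$.

*Proof.* Let $\gamma>0$ be small. From $\mathrm{poly}(d,1/q_0,1/\gamma)$ labeled points, compute the empirical priors, the class means and the pooled covariance. By standard Gaussian concentration, with probability at least $0.99$,
$$\sum_i|\hat q_i-q_i|\le\gamma,\qquad\max_i\|\hat\mu_i-\mu_i\|\le\gamma,\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\gamma .$$

Consider the model with these estimated parameters and with the same $G_{\rm out}$ and $\pi$. Its ID parameters are known exactly, and whitening makes its covariance the identity. By Pinsker's inequality, $\mathcal N(\theta,\hat\Sigma)$ is within $O(\gamma)$ of $\mathcal N(\theta,\Sigma)$ in total variation, uniformly in $\theta$. The ID distributions of the two models are also within $O(\gamma)$, and so are their OOD and wild distributions. We can therefore couple the $m$ wild points with a sample from the estimated model, except with probability $O(m\gamma)$.

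The geometric hypotheses transfer with a constant loss. Each $v\in V$ defines a linear functional, which we renormalize in the estimated geometry. For $R\ge1$, the condition $\langle v,\theta-\mu_i\rangle\ge R$ then implies the corresponding condition for $\hat\mu_i$ with radius $(R-\gamma)/\sqrt{1+\gamma}\ge R/2$. Likewise, distance at most $\rho$ from $\mu_i$ implies estimated distance at most $2\rho$ from $\hat\mu_i$.

Run the algorithm for the estimated model with $\alpha,\eta,\varepsilon,q_0$ halved and $\rho$ doubled, enlarging $C$ and $C'$ accordingly. Its number $m$ of wild points does not depend on $\gamma$. Choose $\gamma$ to be a small constant times $\min\{1/m,q_0,\alpha,\eta\}$ for Theorem 1, or times $\min\{1/m,q_0,\varepsilon\}$ for Theorem 2. Each probability in the conclusions then changes by $O(\gamma)$ on returning to the true model, and the total failure probability is below $0.1$. ∎
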